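\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,float}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Acceleration for Regularised Poisson Imaging:\\ Possible With Submodular Priors, Impossible in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soe and Vetrivel (2026) proposed accelerated primal--dual algorithms for locally smooth problems and applied them to regularised Poisson imaging. Their $\mathcal O(1/N^2)$ rates require strong convexity and depend on a local Lipschitz constant. This paper asks when the imaging problem can be accelerated with neither, and shows that the answer depends on the regulariser. Let $S$ be the total photon count, $N$ the number of products with the forward operator and its adjoint, and $\ell$ the logarithmic dynamic range. For every convex submodular regulariser, including graph total variation and all convex pairwise-difference priors, we give a linesearch-free algorithm with error $\mathcal O(S\ell^3/N^2)$. The constant is absolute, whatever the operator or the regularisation weight. In contrast, we construct a polyhedral regulariser of weight $\lambda\le1$ for which every deterministic algorithm has error $\Omega(\lambda S/N)$, even with unlimited access to the regulariser. Thus, unlike in smooth optimisation, a proximal term can destroy acceleration, and the EM algorithm is optimal up to a logarithm over general convex priors. For Lipschitz regularisers, our upper and lower bounds match up to logarithms.
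\end{abstract}

\section{Introduction}

Let $A\in\R_+^{m\times n}$ be a forward operator and $b\in\R_+^m$ a vector of counts, with $S:=\sum_jb_j>0$. Rows of $A$ with $b_j>0$ are assumed to be nonzero. We consider the problem
\begin{equation}\label{P}
\min_{x\in\R^n_+}\;F(x):=h(x)+R(x),\qquad h(x):=-\sum_{j:\,b_j>0}b_j\log(Ax)_j,
\end{equation}
where $R$ is proper, convex and lower semicontinuous (lsc). If $R(x)=\ip{A^\top\one}{x}+P(x)$, then $F$ is, up to a constant, the Kullback--Leibler divergence between $b$ and $Ax$ plus the prior $P$. This is the standard model for emission tomography and photon-limited deblurring \cite{SV82,BBT,Soe}. A known background is included by adding a column to $A$ and letting $R$ fix the new coordinate at $1$.

The gradient of $h$ is not Lipschitz continuous. We look for error bounds that are proportional to $S$, the natural scale of $F$, and that contain no smoothness or curvature constant.

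\section{Notation and preliminaries}\label{sec:prelim}

Inequalities, products, quotients, maxima ($\vee$) and minima ($\wedge$) of vectors are taken entrywise. For $s\ge0$, $t>0$ and a weight vector $\omega\ge0$, let
\[
\kl(s,t):=s\log\frac st-s+t,\qquad \phi(t):=t-1-\log t,\qquad D_\omega(u,z):=\sum_i\omega_i\kl(u_i,z_i).
\]
The function $\kl$ is nonnegative, jointly convex and positively homogeneous, hence subadditive. For $x>0$, write $r(x):=-\nabla h(x)$, so that $r_i(x)=\sum_jb_jA_{ji}/(Ax)_j$. Sums weighted by $b_j$ run over the rows with $b_j>0$. The map $r$ is order reversing, $r(tx)=r(x)/t$, and $\ip{r(x)}x=S$. The Bregman distance of $h$ is
\[
D_h(u,w):=h(u)-h(w)-\ip{\nabla h(w)}{u-w}=\sum_jb_j\,\phi\Big(\frac{(Au)_j}{(Aw)_j}\Big).
\]

\subsection{Classes of regularisers}

\begin{assumption}\label{A1}
There are known vectors $0<\underline x\le\overline x$ with $\dom R\subseteq[\underline x,\overline x]$. The sum of $R$ and a separable convex function can be minimised exactly.
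\end{assumption}

We call such a minimisation a \emph{denoising step}. It does not involve $A$. Under Assumption~\ref{A1}, problem \eqref{P} has a solution $x^*$, with value $F^*$. The box affects our bounds only through
\[
\ell:=1+\max_i\log(\overline x_i/\underline x_i),
\]
and Section~\ref{sec:imaging} shows how to choose it for a problem posed on $\R^n_+$.

\begin{assumption}\label{A2}
One of the following holds.
\begin{itemize}
\item[(S)] $R$ is submodular, that is, $R(u\wedge v)+R(u\vee v)\le R(u)+R(v)$ for all $u,v$. In this case we set $\kappa:=0$.
\item[(L)] $R=f+P$, where $f$ is separable, convex and lsc, $P:\R^n\to\R$ is convex, and all subgradients $\xi$ of $P$ satisfy $|\xi|\le\kappa$ for a known $\kappa\in\R^n_+$.
\end{itemize}
\end{assumption}

Submodularity is preserved under addition. It holds for separable functions and for $\psi(x_i-x_{i'})$ with $\psi$ convex. Hence (S) covers total variation on any weighted graph, Huber and quadratic priors, Tikhonov terms and box constraints. It also covers convex positively homogeneous functions $t\psi(s/t)$ of two pixels, because $\psi'(s/t)$ is nonincreasing in $t$. The relative difference prior \cite{Nuyts} is of this kind. The usual isotropic total variation falls under (L).

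Given $\tau>0$ and vectors $\omega,z>0$, define the entropic proximal map
\begin{equation}\label{V}
V(p):=\argmin_v\Big\{\ip pv+R(v)+\frac1\tau D_\omega(v,z)\Big\}.
\end{equation}
The minimiser $v=V(p)$ is unique, and it satisfies the three-point inequality \cite{CT}
\begin{equation}\label{three}
\tau\big(\ip p{v-u}+R(v)-R(u)\big)\le D_\omega(u,z)-D_\omega(u,v)-D_\omega(v,z)\qquad\forall u\in\dom R.
\end{equation}
Assumption~\ref{A2} is used only through the next lemma. Case (S) is the comparison argument of Topkis \cite{Topkis}.

\begin{lemma}\label{order}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\omega\ge11\tau\kappa$. If $p\le p'$, then $V(p')\le\frac65V(p)$.
\end{lemma}

\begin{proof}
Let $v=V(p)$ and $v'=V(p')$, and let $\Psi_p$ be the objective in \eqref{V}. Under (S),
\[
\Psi_p(v\vee v')+\Psi_{p'}(v\wedge v')\le\Psi_p(v)+\Psi_{p'}(v')-\ip{p'-p}{(v'-v)_+}.
\]
By uniqueness $v\vee v'=v$, so $v'\le v$. Under (L), suppose that $v_i'>v_i$. Subtracting the $i$th optimality conditions and using the monotonicity of $\partial f_i$ gives $\omega_i\log(v_i'/v_i)\le2\tau\kappa_i$. Hence $v_i'/v_i\le e^{2/11}<\frac65$.
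\end{proof}

We also need some scalar estimates and one fact from linear algebra.

\begin{lemma}\label{elem}
For $s\ge0$ and $t>0$,
\[
\text{\rm(a)}\ \ t\min\{(s/t-1)^2,1\}\le3\kl(s,t),\qquad
\text{\rm(b)}\ \ \tfrac45s-t\le2\kl(s,t),\qquad
\text{\rm(c)}\ \ \phi(t)\ge\tfrac t2-\log2.
\]
\end{lemma}

\begin{proof}
Put $\rho=s/t-1$. For $\rho\le1$, (a) follows from the standard bound $(1+\rho)\log(1+\rho)-\rho\ge\rho^2/(2+2\rho/3)$. For $\rho>1$, use $\kl(s,t)\ge\kl(2t,t)$. For (b), take $\alpha=\frac25$ in the Fenchel inequality $\kl(s,t)\ge\alpha s-(e^\alpha-1)t$, and note that $e^{2/5}<\frac32$. Part (c) is the inequality $\phi(t/2)\ge0$.
\end{proof}

\begin{lemma}[{\cite[Lemma 1]{CLM}}]\label{reweight}
Let $Y\subseteq\R^m$ be a subspace of dimension at most $d$, and let $\alpha>0$. There is a diagonal matrix $\Gamma$ with diagonal entries in $[0,1]$, at most $d/\alpha$ of them different from $1$, such that the orthogonal projector $Q$ onto $\Gamma Y$ has $Q_{jj}\le\alpha$ for all $j$.
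\end{lemma}

\begin{proof}
Let $y_j^\top$ be the rows of a basis matrix of $Y$. For $\eta>0$, minimise $\log\det M-\alpha\sum_j\log w_j$ over $w\in(0,1]^m$, where $M=\eta I+\sum_jw_jy_jy_j^\top$. At a minimiser, the numbers $w_jy_j^\top M^{-1}y_j$ are at most $\alpha$, equal $\alpha$ when $w_j<1$, and sum to at most $d$. So at most $d/\alpha$ weights differ from $1$, and $w_jy_jy_j^\top\preceq\alpha M$. Let $\eta\to0$ along a convergent subsequence and take $\Gamma_{jj}=\sqrt{w_j}$.
\end{proof}

\section{Background and motivation}

The classical method for \eqref{P} is the EM, or Richardson--Lucy, iteration \cite{SV82,CsT}. Without a prior, its error is at most $S\log n/N$; see \cite{Zhao,CL} and the references therein. The regularised iteration has recently been studied in \cite{MBM}. The NoLips method \cite{BBT} admits any convex prior and also converges at the rate $\mathcal O(1/N)$.

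Faster rates have come with further conditions. Hanzely, Richt\'arik and Xiao \cite{HRX} observed $\mathcal O(1/N^2)$ behaviour of accelerated Bregman methods on Poisson problems, with and without regularisation. Their bound involves gain factors that are known only after the run. Soe and Vetrivel \cite{Soe} proved an ergodic $\mathcal O(1/N^2)$ rate for adaptive golden-ratio primal--dual algorithms. To use it for imaging they add a quadratic term to the model, and the constant depends on its modulus and on the Lipschitz constant of $\nabla h$ near the iterates.

The known lower bounds do not decide whether such conditions are needed. Relatively smooth problems cannot be accelerated in general \cite{DTAB}, even for the entropy kernel \cite{AO}, but these results concern classes of black-box functions rather than Poisson likelihoods. The $\Omega(1/N)$ bounds for saddle-point problems \cite{OX} count products with the operator inside the nonsmooth term. They say nothing once that term is handled exactly. Indeed, if $\nabla h$ is Lipschitz, then any convex regulariser with a computable proximal map leaves the $\mathcal O(1/N^2)$ rate intact \cite{BT}. Moreover, nonnegativity of the matrix has recently been shown to permit width-independent acceleration for packing and covering linear programs \cite{DK}.

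One might therefore expect \eqref{P} to admit acceleration for every convex $R$. We show that it does for the pairwise priors common in imaging, and that it does not in general. Table~\ref{tab} compares the results.

\begin{table}[htbp]
\centering\small
\caption{Guarantees for the regularised Poisson problem.}\label{tab}
\begin{tabularx}{\textwidth}{lllX}
\toprule
\textbf{Method}&\textbf{Regulariser}&\textbf{Rate}&\textbf{The bound depends on}\\
\midrule
EM (Lemma~\ref{EM})&convex&$1/N$&$S$ and a logarithm\\
NoLips \cite{BBT}&convex&$1/N$&$S$ and a Burg distance\\
Accelerated Bregman \cite{HRX}&convex&$1/N^2$&gains observed during the run\\
Soe--Vetrivel \cite{Soe}&$f+g\circ K$&$1/N^2$&strong convexity, local smoothness, $\|K\|$\\
\textbf{Theorem~\ref{main}}&submodular&$1/N^2$&$S$ and logarithms\\
\textbf{Theorem~\ref{lower}}&convex&$\Omega(1/N)$&$S$; holds for all deterministic methods\\
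\bottomrule
\end{tabularx}
\end{table}

The remaining sections contain the following contributions.
\begin{itemize}
\item Section~\ref{sec:alg} presents an algorithm with error $\mathcal O(\ell^3S/N^2+\ell^2\ip\kappa{x^*}/N)$ after $N$ gradient evaluations. The second term vanishes for submodular regularisers.
\item Section~\ref{sec:lower} proves that both terms are necessary for deterministic methods, up to logarithms, until the second reaches the EM rate. This holds even when all operations with $R$ are free.
\item Section~\ref{sec:imaging} applies the results to the reconstruction models of \cite{Soe} and to their versions with pairwise priors.
\end{itemize}

\section{An accelerated algorithm for regularised Poisson problems}\label{sec:alg}

\subsection{The starting point}

We start from an average of EM iterates. Let $u^0=\overline x$ and
\[
u^{t+1}\in\argmin_u\Big\{R(u)-\sum_iu_i^t\,r_i(u^t)\log u_i\Big\},\qquad \bar u_J:=\frac1J\sum_{t=1}^Ju^t .
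\]
The first bound below is the familiar EM rate. We include a proof, based on the averaging argument of \cite{CCLY,Zhao}, because we also need the second.

\begin{lemma}\label{EM}
Under Assumption~\ref{A1}, $F(\bar u_J)-F^*\le S\ell/J$. If $J\ge96\ell$, then also $\ip{r(\bar u_J)}{x^*}\le2S$.
\end{lemma}

\begin{proof}
The optimality of $u^{t+1}$ gives
\[
R(x^*)-R(u^{t+1})\ge\sum_{i,j}b_jA_{ji}x_i^*\,\frac{u_i^t}{u_i^{t+1}(Au^t)_j}-S .
\]
The product of the fractions over $t=0,\dots,J-1$ equals
\[
\frac{u_i^0}{u_i^J}\cdot\frac{(Au^J)_j}{(Au^0)_j}\prod_{t=1}^J\frac1{(Au^t)_j}\ \ge\ e^{-\ell}(A\bar u_J)_j^{-J}.
\]
Put $\varrho=\ip{r(\bar u_J)}{x^*}/S$. Averaging over $t$ and using the arithmetic--geometric mean inequality, we get $R(x^*)-R(\bar u_J)\ge S(e^{-\ell/J}\varrho-1)$. By Jensen's inequality, $h(\bar u_J)-h(x^*)\le S\log\varrho$. Therefore
\[
0\le F(\bar u_J)-F^*\le S\big(\ell/J-\phi(e^{-\ell/J}\varrho)\big),
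\]
which gives the first claim. If $\ell/J\le\frac1{96}$ and $\varrho>2$, then $\phi(e^{-\ell/J}\varrho)>\phi(1.9)>\frac1{96}$, a contradiction.
\end{proof}

\subsection{The algorithm and its rate of convergence}

\begin{algorithm}[H]
\caption{Accelerated entropic method with a doubling correction}\label{alg}
\textbf{Input.} Let $k_0=96\ell$, $W_k=(k+k_0)^2/32$, $\tau_k=W_k-W_{k-1}$ and $\theta_k=\tau_k/W_k$. Set $x_0=\bar u_J$ with $J=\lceil96\ell^2\rceil$, $z_0=\underline x$, and $\omega_0=r(x_0)\vee11\tau_1\kappa\vee\frac{S}{n\overline x}$.

\smallskip
\textbf{for} $k=1,2,\dots$ \textbf{do}

\quad\textbf{Step 1} (Update the metric) Set
\[
\omega_k=\omega_{k-1}\vee r(x_{k-1})\vee11\tau_k\kappa,\qquad z=z_{k-1}\,\omega_{k-1}/\omega_k .
\]
\quad Let $V$ be the map \eqref{V} with parameters $\tau_k$, $\omega_k$ and $z$.

\smallskip
\quad\textbf{Step 2} (Predict) Set
\[
y^0=z,\qquad w^0=(1-\theta_k)x_{k-1}+\theta_ky^0,\qquad v^0=V(\nabla h(w^0)).
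\]
\quad Let $T\ge0$ be the least integer with $v^0\le2^{T+1}z$, and set $s^0=2^{-T}v^0$.

\smallskip
\quad\textbf{Step 3} (Correct) For $t=1,\dots,T$, set
\begin{align*}
y^t&=z\vee\tfrac85s^{t-1},&w^t&=(1-\theta_k)x_{k-1}+\theta_ky^t,\\
v^t&=V(\nabla h(w^t)),&s^t&=s^{t-1}+2^{t-1-T}v^t .
\end{align*}

\quad\textbf{Step 4} (Update) Set $z_k=s^T$ and $x_k=(1-\theta_k)x_{k-1}+\theta_kz_k$.

\textbf{end for}
\end{algorithm}

We first comment on the construction and record its basic properties.

\begin{remark}
When $T=0$, Steps 2 and 4 form the accelerated interior gradient step of Auslender and Teboulle \cite{AT}, which is also the basis of \cite{HRX}. The metric only grows, as in AdaGrad \cite{DHS}. Step 3 is needed because a regulariser that couples pixels can multiply a dark pixel by a very large factor in a single step. The correction lets the trial points in with weights that double, and re-evaluates the gradient each time. Geometric growth from a tiny initial weight is a device from parallel algorithms for positive linear programs \cite{LN,Young}.
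\end{remark}

\begin{remark}\label{basic}
Put $\pi_0=2^{-T}$ and $\pi_t=2^{t-1-T}$ for $1\le t\le T$. Then $\pi_t=\sum_{t'<t}\pi_{t'}$ for $t\ge1$, $\sum_t\pi_t=1$ and $z_k=\sum_t\pi_tv^t$. Hence $z_k,x_k\in\dom R$ for $k\ge1$. The sequence $(\theta_k)$ decreases, and
\begin{equation}\label{steps}
\theta_k\le\frac2{k+k_0}\le\frac18,\qquad\theta_k\tau_k\le\frac18,\qquad\tau_k\ge6\ell .
\end{equation}
Since $\omega_1=\omega_0$, $x_k\ge x_{k-1}/2$ and $\tau_{k+1}\le2\tau_k$, we have $\omega_k\le2\omega_{k-1}$ for all $k$. Thus $z\ge\underline x/2$ and $T\le\lceil(\ell-1)/\log2\rceil$. An iteration therefore uses $T+2\le3\ell$ gradients and $T+1$ denoising steps.
\end{remark}

The next lemma takes the place of the descent lemma in the usual analysis of acceleration.

\begin{lemma}\label{key}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Fix $k\ge1$, and write $\theta=\theta_k$ and $h_t(v)=h(w^t)+\ip{\nabla h(w^t)}{v-w^t}$. Then
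\begin{equation}\label{keyineq}
h(x_k)-(1-\theta)h(x_{k-1})-\theta\sum_{t=0}^T\pi_th_t(v^t)\le\frac{7\theta^2}{1-\theta}\sum_{t=0}^T\pi_tD_{\omega_k}(v^t,z).
\end{equation}
\end{lemma}

\begin{proof}
We begin with two properties of the points $y^t$. The vectors $s^t$, $y^t$, $w^t$ and $\nabla h(w^t)$ are nondecreasing in $t$. By Lemma~\ref{order}, $v^t\le\frac65v^{t'}$ for all $t'<t$. Multiplying by $\pi_{t'}$ and summing gives $\pi_tv^t\le\frac65s^{t-1}$ for $t\ge1$. With $s^{-1}:=0$, it follows that
\begin{equation}\label{mid}
\tfrac12(s^{t-1}+s^t)\le y^t,\qquad 0\le t\le T,
\end{equation}
where the case $t=0$ is the definition of $T$. Next, if $T\ge1$, then $\sum_{t<T}2\pi_t=1$, so $\frac85s^{T-1}-z=\sum_{t<T}2\pi_t(\frac45v^t-z)$. Lemma~\ref{elem}(b) yields
\begin{equation}\label{excess}
y_i^T-z_i\le4\sum_t\pi_t\kl(v_i^t,z_i),
\end{equation}
and this is trivial if $T=0$.

Now fix a row $j$ with $b_j>0$, and put
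\[
\gamma=\frac{\theta}{(1-\theta)(Ax_{k-1})_j},\qquad Z=\gamma(Az)_j,\qquad Y_t=\gamma(Ay^t)_j,\qquad C_t=\gamma(As^t)_j .
\]
Then $(Ax_k)_j=\frac\theta\gamma(1+C_T)$, $(Aw^t)_j=\frac\theta\gamma(1+Y_t)$ and $0<Z\le Y_t\le Y_T$. The left-hand side of \eqref{keyineq} equals $\sum_jb_jE_j$, where
\[
E_j=-\log(1+C_T)+\sum_t\frac{C_t-C_{t-1}}{1+Y_t}+\theta\sum_t\pi_t\log(1+Y_t)+c_\theta
\]
and $c_\theta=-(1-\theta)\log(1-\theta)-\theta\le0$. We claim that, with $\rho=C_T/Z-1$,
\begin{equation}\label{row}
E_j\le\theta Z\min\{\rho^2,1\}+\theta(Y_T-Z).
\end{equation}

By \eqref{mid} and the convexity of $c\mapsto1/(1+c)$,
\[
\frac{C_t-C_{t-1}}{1+Y_t}\le\frac{C_t-C_{t-1}}{1+\frac12(C_{t-1}+C_t)}\le\int_{C_{t-1}}^{C_t}\frac{dc}{1+c}.
\]
The integrals sum to $\log(1+C_T)$. Hence $E_j\le\theta Y_T$, which is \eqref{row} when $\rho^2\ge1$.

Suppose that $\rho^2<1$. Since $Z\le Y_t\le Y_T$, we have $E_j\le G(C_T)+\theta(Y_T-Z)$, where
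\[
G(c):=-\log(1+c)+\frac c{1+Z}+\theta\log(1+Z)+c_\theta .
\]
Direct computation gives
\[
G(0)\le\theta Z,\qquad G'(Z)=0,\qquad G(Z)=-(1-\theta)\,\phi\Big(\frac1{(1-\theta)(1+Z)}\Big)\le0 .
\]
As $G''$ is decreasing and $\rho\ge-1$, Taylor's formula shows that
\[
G(C_T)-G(Z)=\rho^2Z^2\int_0^1(1-u)\,G''(Z+u\rho Z)\,du\le\rho^2\big(G(0)-G(Z)\big).
\]
Thus $G(C_T)\le\rho^2G(0)+(1-\rho^2)G(Z)\le\theta\rho^2Z$, which proves \eqref{row}.

By Lemma~\ref{elem}(a) and the subadditivity and homogeneity of $\kl$,
\[
Z\min\{\rho^2,1\}\le3\kl(C_T,Z)\le3\gamma\sum_iA_{ji}\sum_t\pi_t\kl(v_i^t,z_i).
\]
Together with \eqref{excess} and \eqref{row}, this gives $E_j\le7\theta\gamma\sum_iA_{ji}\sum_t\pi_t\kl(v_i^t,z_i)$. Multiply by $b_j$, sum over $j$, and use $r(x_{k-1})\le\omega_k$.
\end{proof}

For $k\ge1$, let $\mathcal D_k:=\sum_t\pi_tD_h(x^*,w^t)$, with the weights and points of iteration $k$. For $k\ge0$, define
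\[
\mathcal E_k:=W_k\big(F(x_k)-F^*\big)+D_{\omega_k}(x^*,z_k).
\]

\begin{lemma}\label{energy}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $k\ge1$,
\[
\mathcal E_k+\tau_k\mathcal D_k\le\mathcal E_{k-1}+\ell\,\ip{\omega_k-\omega_{k-1}}{x^*}.
\]
\end{lemma}

\begin{proof}
Since $h_t(x^*)=h(x^*)-D_h(x^*,w^t)$, inequality \eqref{three} reads
\[
\tau_k\big(h_t(v^t)+R(v^t)-F^*+D_h(x^*,w^t)\big)\le D_{\omega_k}(x^*,z)-D_{\omega_k}(x^*,v^t)-D_{\omega_k}(v^t,z).
\]
Average these inequalities with the weights $\pi_t$, and add $W_k$ times \eqref{keyineq}. By \eqref{steps}, $7W_k\theta_k^2/(1-\theta_k)\le1$, so the terms $D_{\omega_k}(v^t,z)$ can be dropped. The convexity of $R$ and of $D_{\omega_k}(x^*,\cdot)$ then gives
\[
\mathcal E_k+\tau_k\mathcal D_k\le W_{k-1}\big(F(x_{k-1})-F^*\big)+D_{\omega_k}(x^*,z).
\]
Because $\omega_kz=\omega_{k-1}z_{k-1}$,
\[
D_{\omega_k}(x^*,z)-D_{\omega_{k-1}}(x^*,z_{k-1})=\sum_ix_i^*\Big[(\omega_{k,i}-\omega_{k-1,i})\log\frac{x_i^*}{z_{k-1,i}}+\kl(\omega_{k,i},\omega_{k-1,i})\Big].
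\]
The logarithm is at most $\ell-1$. Also, $\kl(s,t)\le(s-t)\log(s/t)\le s-t$ for $t\le s\le2t$, and this applies by Remark~\ref{basic}. The result follows.
\end{proof}

It remains to control the growth of the metric. Its individual entries may be very large, but only $\ip{\omega_k}{x^*}$ matters, and the terms $\mathcal D_k$ bound this quantity.

\begin{lemma}\label{metric}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $K\ge1$,
\[
\ip{\omega_K}{x^*}\le8S+11\tau_K\ip\kappa{x^*}+6\sum_{k=1}^K\mathcal D_k .
\]
\end{lemma}

\begin{proof}
In iteration $k$ we have $\theta_kz\le\theta_kz_{k-1}\le x_{k-1}$. This follows from $z_0\le x_0$ when $k=1$, and from Step 4 and $\theta_k\le\theta_{k-1}$ otherwise. Since $y^t\le z+\frac85z_k$, we obtain $w^t\le2x_{k-1}+\frac85\theta_kz_k\le3x_k$. By Lemma~\ref{elem}(c),
\[
\frac{(Ax^*)_j}{(Ax_k)_j}\le3\sum_t\pi_t\frac{(Ax^*)_j}{(Aw^t)_j}\le5+6\sum_t\pi_t\,\phi\Big(\frac{(Ax^*)_j}{(Aw^t)_j}\Big).
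\]
Bounding the maximum over $k$ of the last sum by its sum over $k$, we get
\[
\Big\langle\bigvee_{k=1}^Kr(x_k),\,x^*\Big\rangle\le\sum_jb_j\max_{1\le k\le K}\frac{(Ax^*)_j}{(Ax_k)_j}\le5S+6\sum_{k=1}^K\mathcal D_k .
\]
The other vectors in the maximum that defines $\omega_K$ are $r(x_0)$, $S/(n\overline x)$ and $11\tau_K\kappa$. By Lemma~\ref{EM}, they contribute at most $2S$, $S$ and $11\tau_K\ip\kappa{x^*}$, respectively.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions~\ref{A1} and~\ref{A2}, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{rate}
F(x_K)-F^*\le\frac{352\,\ell S}{(K+k_0)^2}+\frac{22\,\ell\ip\kappa{x^*}}{K+k_0}\qquad\forall K\ge1 .
\end{equation}
Let $\Lambda:=\ip\kappa{x^*}/S$ and $\varepsilon\in(0,1]$. A point with $F(x)-F^*\le\varepsilon S$ can be computed with
\[
\mathcal O\big(\ell^{3/2}\varepsilon^{-1/2}+\ell^2\Lambda\,\varepsilon^{-1}\big)
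\]
gradient evaluations and denoising steps. The implied constant is absolute, and $\Lambda=0$ in the submodular case.
\end{theorem}

\begin{proof}
By Lemma~\ref{EM}, $W_0(F(x_0)-F^*)\le288\ell^2\cdot S/(96\ell)=3\ell S$. Since $z_0=\underline x\le x^*$, we also have $D_{\omega_0}(x^*,z_0)\le\ell\ip{\omega_0}{x^*}$. Summing Lemma~\ref{energy} and applying Lemma~\ref{metric} gives
\[
\mathcal E_K+\sum_{k=1}^K\tau_k\mathcal D_k\le3\ell S+\ell\ip{\omega_K}{x^*}\le11\ell S+11\ell\tau_K\ip\kappa{x^*}+6\ell\sum_{k=1}^K\mathcal D_k .
\]
As $\tau_k\ge6\ell$, both sums can be dropped. Dividing by $W_K$ gives \eqref{rate}.

If $\varepsilon<1/\ell$, the starting point costs $\mathcal O(\ell^2)=\mathcal O(\ell^{3/2}\varepsilon^{-1/2})$ steps, and the count follows from \eqref{rate} and Remark~\ref{basic}. If $\varepsilon\ge1/\ell$, then $\lceil\ell/\varepsilon\rceil=\mathcal O(\ell^{3/2}\varepsilon^{-1/2})$ EM steps suffice by Lemma~\ref{EM}.
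\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section, a \emph{method} is any deterministic procedure that knows $b$, the column sums $a:=A^\top\one$ and the regulariser in full. It makes $N$ adaptive calls to the oracle
\[
(u,y)\mapsto(Au,A^\top y),\qquad u\in\R^n,\ y\in\R^m,
\]
and then returns a point $\hat x\ge0$. All other computation is free. Two calls give $h$ and $\nabla h$ at a point, so the model includes every method in Table~\ref{tab}. After adding a constant, we write the objective as
\begin{equation}\label{KLform}
F(x)=\sum_j\kl\big(b_j,(Ax)_j\big)+P(x),\qquad x\in\mathcal X,
\end{equation}
where $\mathcal X$ is a box. Both proofs use a resisting oracle in the manner of Nemirovsky \cite{Nem}. The usual rotations are not available, because $A$ has to remain nonnegative.

\subsection{A regulariser that prevents acceleration}

\begin{theorem}\label{lower}
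Let $N\ge1$ and $\lambda\in(0,1]$. There are dimensions $m,n$ polynomial in $N/\lambda$, vectors $a,b>0$, a box $\mathcal X$ with $\ell=\mathcal O(\log(2N/\lambda))$, and a polyhedral convex function $P$ whose subgradients satisfy $|\xi|\le\lambda a$, with the following property. For every method there is $A\ge0$ with $A^\top\one=a$ such that
\[
F(\hat x)-F^*\ge\frac{\lambda S}{100(N+1)}\qquad\text{and}\qquad\ip a{x^*}\le3S .
\]
The same holds with $\mathcal X$ replaced by $\R^n_+$.
\end{theorem}

The hard instance consists of layers. In each layer, one column of $A$ fits the data. Every other column overloads a few detectors, and this costs an amount linear in its mass unless the mass is spread very widely. The regulariser asks mass to travel from layer to layer along a sparse graph. The fitting columns form a walk in this graph, and each oracle call reveals only ten more of its steps.

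We first build one layer. Put $L=10(N+1)$, let $d$ be the least power of two with $d\ge40L/\lambda$, and let $q=d^2$. Index the columns by $\mathcal I=\mathbb F_q^5$, so that $|\mathcal I|=d^{10}$. Index the rows by the $m_0=d^{12}$ affine maps $j:\mathbb F_q^5\to\mathbb F_q$. Define
\[
B_{ji}=\tfrac12+\tfrac q2\,\one_{\{j(i)=0\}} .
\]
Every column of $B$ has mean $1$. For a nonnegative matrix $B'$ of this size and $u\ge0$, write
\[
\Phi(B',u):=\frac1{m_0}\sum_j\phi\big((B'u)_j\big),\qquad u(\mathcal J):=\sum_{i\in\mathcal J}u_i,
\]
with $\phi(0)=+\infty$. Let $\delta=d^{-13}$.

\begin{lemma}\label{hide}
Let $U\subseteq\R^{\mathcal I}$ and $Y\subseteq\R^{m_0}$ be subspaces of dimension at most $d$. For all $i\in\mathcal I$ outside a fraction of at most $2/d$, there is a matrix $B'\ge0$ such that
\begin{itemize}
\item[(i)] $B'u=Bu$ for all $u\in U$, and $B'^\top y=B^\top y$ for all $y\in Y$;
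\item[(ii)] $\Phi(B',e_i+\delta\one)\le3/d$;
\item[(iii)] $u(\mathcal J)\le4\Phi(B',u)+4/d$ for all $u\ge0$ and all $\mathcal J\subseteq\mathcal I\setminus\{i\}$ with $|\mathcal J|\le d$.
\end{itemize}
\end{lemma}

We call an index $i$ for which such a matrix exists \emph{admissible} for $(U,Y)$.

\begin{proof}
The values of a uniformly random affine map at two distinct points are independent and uniform. Hence the vectors $g_i:=\one-Be_i$ are pairwise orthogonal, with $\|g_i\|^2\le m_0q$ and $\|g_i\|_\infty\le(q-1)/2$.

Apply Lemma~\ref{reweight} with $\alpha=d^4/m_0$. Then $\Gamma_{jj}=1$ outside a fraction of at most $d^{-3}$ of the rows. Since $|(Qg)_j|^2\le Q_{jj}\|Qg\|^2$,
\[
\sum_i\|Qg_i\|_\infty^2\le\alpha\sum_i\|Qg_i\|^2\le\alpha\,m_0q\operatorname{tr}Q\le d^7 .
\]
Let $\Pi$ be the orthogonal projector onto $U$, so that $\sum_i\|\Pi e_i\|^2\le d$. With at most $d^9+4d^5\le2d^9$ exceptions, an index $i$ therefore satisfies
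\[
\|Qg_i\|_\infty\le\frac1d\qquad\text{and}\qquad\|\Pi e_i\|\le\frac1{2q}.
\]
For such an index, define
\[
\sigma=\Gamma(g_i-Qg_i),\qquad\zeta=\frac{e_i-\Pi e_i}{1-\Pi_{ii}},\qquad B'=B+\sigma\zeta^\top .
\]
We have $\sigma\perp Y$ and $\zeta\perp U$, which gives (i). Moreover, $\|\sigma\|_\infty\le q/2$, $\zeta_i=1$, and $|\zeta_{i'}|\le1/q$ for $i'\ne i$. Consequently,
\begin{equation}\label{spike}
\tfrac q2\,\one_{\{j(i')=0\}}\le B'_{ji'}\le q\qquad\forall i'\ne i .
\end{equation}
The remaining column is $B'e_i=(I-\Gamma)Be_i+\Gamma(\one-Qg_i)$. Its entries lie in $[\frac12,q]$, and they are within $1/d$ of $1$ whenever $\Gamma_{jj}=1$. In particular, $B'\ge0$.

For (ii), note that $0\le\delta B'\one\le\one/d$ and that $\phi(s)\le|s-1|$ for $s\ge\frac12$. Thus $\Phi(B',e_i+\delta\one)\le2/d+q/d^3=3/d$.

For (iii), keep only the rows $j$ that vanish at some point of $\mathcal J$. They form a fraction of at most $d/q=1/d$. Using $\phi\ge0$, Lemma~\ref{elem}(c) and \eqref{spike}, we obtain
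\[
\Phi(B',u)\ge\frac12\sum_{i'\in\mathcal J}\frac1q\cdot\frac q2\,u_{i'}-\frac1d=\frac{u(\mathcal J)}4-\frac1d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{The instance.} Identify $\mathcal I$ with the words of length $10$ over an alphabet of $d$ letters. Let $\mathcal N(i)$ be the set of $d$ words obtained from $i$ by deleting the first letter and appending a letter. In this de Bruijn graph, each ordered pair $(i,i')$ is joined by exactly one walk of length $10$. If the pair is uniformly random, then every vertex of the walk is uniformly distributed.

Let $x=(x^1,\dots,x^L)$ with $x^t\in\R^{\mathcal I}$. Put $x^0:=e_{i_0}$, where $i_0$ is fixed below independently of the method. Take $b=\one$, $a=m_0\one$, $\mathcal X=[\delta,2]^n$ and
\[
P(x)=\frac{\lambda m_0}2\sum_{t=1}^L\nu_t(x),\qquad\nu_t(x):=\max_{i\in\mathcal I}\big(x_i^{t-1}-x^t(\mathcal N(i))\big)_+ .
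\]
Each coordinate occurs in at most two of the $\nu_t$, so the subgradients of $P$ satisfy $|\xi|\le\lambda a$. The matrix will be $A=\operatorname{diag}(B_1,\dots,B_L)$, so $S=Lm_0$. Initially all blocks equal $B$. We divide the layers into $N+1$ consecutive \emph{stages} of ten layers each.

\emph{The resisting oracle.} Suppose that the first $s$ queries are known, where $0\le s\le N$. For a layer $t$ of stage $s+1$, let $U_t$ be spanned by the $t$th blocks of the $s$ vectors $u$. Let $Y_t$ be spanned by $\one$ and the $t$th blocks of the $s$ vectors $y$. Both dimensions are at most $N+1\le d$.

Call a pair $(i,i')$ \emph{$s$-free} if the ten vertices after $i$ on its walk are admissible for the corresponding layers of stage $s+1$. Call $i$ \emph{$s$-good} if $(i,i')$ is $s$-free for at least two thirds of all $i'$. By Lemma~\ref{hide}, the fraction of pairs that are not $s$-free is at most $20/d$. By Markov's inequality, the fraction of vertices that are not $s$-good is at most $60/d\le\frac13$. Let $i_0$ be any $0$-good vertex.

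We maintain the following invariant after $s$ answers:
\begin{itemize}
\item a walk $i_0,\dots,i_{10s}$ has been chosen, and $i_{10s}$ is $s$-good;
\item the blocks after stage $s$ still equal $B$;
\item the current matrix is consistent with all $s$ answers.
\end{itemize}
If $s<N$, these answers determine query $s+1$, and hence the set of $(s+1)$-good vertices. Since $\frac23+\frac23>1$, there is an $(s+1)$-good vertex $i'$ such that $(i_{10s},i')$ is $s$-free. Extend the walk to $i'$. In each layer $t$ of stage $s+1$, replace $B$ by the matrix $B_t$ that Lemma~\ref{hide} gives for $i_t$ and $(U_t,Y_t)$. By part (i), this changes neither the first $s$ answers nor the column sums. Answer query $s+1$ with the new matrix. The invariant is preserved.

After $N$ answers, the output $\hat x$ is determined. Among the vertices $i'$ for which $(i_{10N},i')$ is $N$-free, choose one with the smallest value $\hat x^L_{i'}$, and complete the last stage in the same way.

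\emph{The error.} Write $\Phi_t=\Phi(B_t,\hat x^t)$ and $\mu_t=\hat x^t_{i_t}$, so that $\mu_0=1$. The columns of $B_L$ have mean $1$, so Lemma~\ref{elem}(c) gives $\|\hat x^L\|_1\le2\Phi_L+2$. By the choice of $i_L$,
\[
\mu_L\le\frac{3\|\hat x^L\|_1}{2d^{10}}\le\Phi_L+\frac1d .
\]
The definition of $\nu_t$ and Lemma~\ref{hide}(iii), with $\mathcal J=\mathcal N(i_{t-1})\setminus\{i_t\}$, give
\[
\mu_{t-1}\le\mu_t+\nu_t(\hat x)+4\Phi_t+4/d .
\]
Summing these inequalities, we get $1\le\sum_t\nu_t(\hat x)+5\sum_t\Phi_t+5L/d$. Since $\lambda\le1$,
\[
\frac{F(\hat x)}{m_0}=\sum_t\Phi_t+\frac\lambda2\sum_t\nu_t(\hat x)\ge\frac\lambda5-\frac Ld .
\]
On the other hand, the point with blocks $e_{i_t}+\delta\one$ lies in $\mathcal X$ and makes every $\nu_t$ vanish. Lemma~\ref{hide}(ii) therefore gives $F^*\le3Lm_0/d$. Hence
\[
F(\hat x)-F^*\ge m_0\Big(\frac\lambda5-\frac{4L}d\Big)\ge\frac{\lambda m_0}{10}=\frac{\lambda S}{100(N+1)} .
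\]
Finally, Lemma~\ref{elem}(c) gives $\ip a{x^*}\le2F^*+2S\le3S$. The argument used only $\hat x\ge0$, so it also applies on $\R_+^n$.
\end{proof}

\subsection{The accelerated rate is optimal}

\begin{theorem}\label{lower2}
Let $N\ge1$, $P=0$ and $\mathcal X=[\frac12,\frac32]^n$, with $m=n=2(N+2)^2$. There are $a,b>0$ such that, for every method, some $A\ge0$ with $A^\top\one=a$ gives
\[
F(\hat x)-F^*\ge\frac S{768(N+2)^2}.
\]
\end{theorem}

\begin{proof}
Use $L=N+2$ blocks of size $p=2L$. Given at most $L$ homogeneous linear equations on $\R^p$, a vertex of the corresponding section of $[-1,1]^p$ has at least $p/2$ entries equal to $\pm1$. We choose vectors $\sigma_t,\zeta_t\perp\one$ as such vertices, so their squared norms are at least $p/2$. With $\mu_t(x)=\ip{\zeta_t}{x^t}/p$, define
\[
(Ax)^1=\tfrac1p\ip\one{x^1}\one+\mu_1(x)\sigma_1,\qquad
(Ax)^t=\tfrac1p\ip\one{x^t+x^{t-1}}\one+\big(\mu_t(x)-\mu_{t-1}(x)\big)\sigma_t\quad(t\ge2).
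\]
The entries of $A$ lie in $[0,2/p]$, and its column sums do not depend on the choices. Fix $\sigma_1$ and $\zeta_1$ in advance. Put $b^1=\one+\sigma_1/4$ and $b^t=2\cdot\one$ for $t\ge2$, so that $S\le2pL$. The point with blocks $\one+p\zeta_t/(4\|\zeta_t\|^2)$ lies in $\mathcal X$ and solves $Ax=b$. Hence $F^*=0$.

Regard $(\hat x,0)$ as query $N+1$. On receiving query $s$, choose $\zeta_{s+1}$ orthogonal to block $s+1$ of the first $s$ vectors $u$, and $\sigma_{s+1}$ orthogonal to block $s+1$ of the first $s$ vectors $y$. Under this rule, the answer to query $s$ does not depend on later choices, and $\mu_L(\hat x)=0$.

We may assume $\hat x\in\mathcal X$. Then $A\hat x\le6\cdot\one$, so $F(\hat x)\ge\|A\hat x-b\|^2/12$. Setting $\mu_0:=\frac14$ and using $\sigma_t\perp\one$, we obtain
\[
F(\hat x)\ge\frac p{24}\sum_{t=1}^L\big(\mu_t(\hat x)-\mu_{t-1}(\hat x)\big)^2\ge\frac p{384L}\ge\frac S{768L^2}.\qedhere
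\]
\end{proof}

\begin{remark}
Up to powers of $\ell$, the optimal worst-case error for submodular regularisers is therefore $S/N^2$. For the class (L) with $\ip\kappa{x^*}\le\Lambda S$, and with $\ell$ at least a sufficiently large multiple of $\log 2N$, it is
\[
S\Big(\frac1{N^2}+\frac{\min\{\Lambda,1\}}N\Big).
\]
The upper bound follows from Theorem~\ref{main} and Lemma~\ref{EM}. The lower bound follows from Theorem~\ref{lower2} if $\Lambda\le1/N$, and from Theorem~\ref{lower} with $\lambda=\min\{\Lambda,1\}/3$ otherwise.
\end{remark}

\section{Application to Poisson imaging}\label{sec:imaging}

We now return to reconstruction on the whole orthant. Consider
\begin{equation}\label{model}
\min_{x\ge0}\ \sum_j\kl\big(b_j,(Ax+c)_j\big)+\frac\mu2\|x\|^2+P(x),
\end{equation}
with background $c\ge0$ and $\mu\ge0$. We assume that $P:\R^n_+\to\R_+$ is convex and lsc, that $P(0)=0$, and that $P(x+t\one)\le P(x)$ for $t\ge0$. Total variation and the Huber, quadratic-difference and relative difference priors all satisfy these conditions. The models of \cite{Soe} correspond to $P=\lambda\|\nabla\cdot\|_{2,1}$. Assume that $a=A^\top\one>0$, and put $a_{\min}=\min_ia_i$ and $\bar n=\|a\|_1/a_{\min}\ge n$. For a normalised periodic blur, $a_{\min}=1$ and $\bar n=n$.

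\begin{corollary}
Let $\varepsilon\in(0,1]$ and $\ell=1+\log(16\bar n/\varepsilon)$. Problem \eqref{model} can be solved to accuracy $\varepsilon S$ with the following number of products with $A$ and $A^\top$ and of denoising steps:
\begin{itemize}
\item[(i)] $\mathcal O(\ell^{3/2}\varepsilon^{-1/2})$ if $P$ is submodular, for example anisotropic or graph total variation of any weight;
\item[(ii)] $\mathcal O\big(\ell^{3/2}\varepsilon^{-1/2}+\ell^2\lambda/(a_{\min}\varepsilon)\big)$ if $P=\lambda\|\nabla\cdot\|_{2,1}$ on a planar grid.
\end{itemize}
The implied constants are absolute. In particular, $\mu=0$ and $c=0$ are allowed.
\end{corollary}

\begin{proof}
Let $R=\ip a\cdot+\frac\mu2\|\cdot\|^2+P$. Let $x^*$ minimise \eqref{model} over a convex subset of $\R^n_+$, and let $x'$ be another point of that subset. Comparing $x^*$ with $sx^*+(1-s)x'$ gives $0\le-S\log s+(1-s)(R(x')-R(x^*))$. Letting $s\uparrow1$, we obtain
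\begin{equation}\label{mass}
R(x^*)\le R(x')+S .
\end{equation}
On the orthant, a minimiser exists by coercivity. Taking $x'=0$ shows that $x^*\le M\one$, where $M=\min\{S/a_{\min},\sqrt{2S/\mu}\}$ and the second entry is omitted if $\mu=0$.

Let $\eta=\varepsilon/(8\bar n)$. Replacing $x^*$ by $x^*+\eta M\one$ increases neither the logarithmic term nor $P$. It increases the other terms by at most
\[
\eta M\|a\|_1+\tfrac\mu2nM^2(2\eta+\eta^2)\le4\bar n\eta S=\varepsilon S/2 .
\]
It therefore suffices to solve the problem on $[\eta M,2M]^n$ to accuracy $\varepsilon S/2$. This box has the stated value of $\ell$. Treating the background as a fixed coordinate, (i) follows from Theorem~\ref{main}.

For (ii), condition (L) holds with $\kappa=4\lambda\one$ on the image coordinates and $0$ on the background coordinate. Applying \eqref{mass} on the box with $x'=\eta M\one$ gives $\ip a{x^*}\le2S$. Hence $\Lambda\le8\lambda/a_{\min}$, and Theorem~\ref{main} applies again.
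\end{proof}

\section{Conclusion}

We have determined, up to logarithms, the deterministic first-order complexity of regularised Poisson reconstruction for submodular, Lipschitz and general convex regularisers. Submodular priors admit the rate $S/N^2$ without strong convexity and without any smoothness constant. For general convex priors, no method improves on the order $S/N$ of EM, even when the prior is handled exactly.

The following questions are not settled here.
\begin{itemize}
\item \textbf{Isotropic total variation.} Its standard discretisation is not submodular, and our bound for it retains the term $\lambda/N$. The regulariser in Theorem~\ref{lower} is a different one, so we do not know whether this term is necessary for isotropic total variation itself.
\item \textbf{Randomised methods.} The lower bounds use determinism in an essential way. Random sketches of $A$ might restore acceleration for general convex priors.
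\item \textbf{Full splitting.} Algorithm~\ref{alg} uses exact denoising steps, whereas the methods of \cite{Soe} apply only the discrete gradient and its adjoint. For graph total variation, denoising reduces to parametric maximum flow \cite{Hoch,CD}. An analysis with inexact steps would be useful, as would numerical tests; the constants above have not been optimised.
\end{itemize}

\end{document}
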